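\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}
\setlist[enumerate]{label={\upshape(\roman*)}, itemsep=2pt, topsep=3pt}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\begin{center}
{\Large Exact Conditions for Almost Sure Uniqueness of\\[3pt] Equilibria in Interactive Networks}

\bigskip
Claude. Autonomous unpublished manuscript
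\end{center}

\begin{quote}\small
\textsc{Abstract.}
This paper studies the network model $x=f(xW+\e)$ with $n$ agents, bounded Lipschitz interaction functions that need not be monotone, and an arbitrary real sensitivity matrix. We show that the equilibrium of a given network is almost surely unique under all independent atomless shocks if and only if $2^n$ determinants, built from $W$ and the extreme slopes of $f$, are non-negative. We then consider the class of all bounded interaction functions with given slope bounds. For this class we determine exactly which agents need atomless shocks when shocks are independent, and which factor loadings guarantee almost sure uniqueness under all independent atomless factors. These results strengthen a theorem of \citet{yeh}, which assumes increasing non-expansive functions, a non-negative matrix with spectral radius one, and absolutely continuous shocks.

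\medskip
\noindent\textit{Keywords:} Network, Equilibrium, Uniqueness, Atomless Shocks, Factor Shocks
\end{quote}

\section{Introduction}

In models of interbank clearing and in network games, each agent responds to a weighted sum of the states of the agents and to a shock. Default probabilities and expected outcomes are well defined in such a model if the shock determines the equilibrium with probability one. This is a delicate matter when feedback does not die out. It does not die out, for instance, among banks that owe money only to each other.

Building on \citet{aot}, \citet[Proposition 3.8]{yeh} gives a general answer for the system $x=f(xW+\e)$. The equilibrium is almost surely unique if every $f_i$ is increasing, non-expansive and bounded, $W$ is non-negative with spectral radius one, and $\e$ is absolutely continuous.\footnote{We read absolute continuity as the existence of a joint density, which is what the proof uses. Marginal densities are not enough; see Example \ref{ex:marginal}.} The theorem leaves out strategic substitutes and non-monotone responses. It also leaves out shocks that hit only some agents, and shocks driven by a few common factors.

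We ask which networks and which shocks give almost sure uniqueness. We assume that the interaction functions are bounded and Lipschitz, allow any real matrix $W$, and obtain three necessary and sufficient conditions.

The first concerns a given network. Its equilibrium is almost surely unique under all independent atomless shocks if and only if $\det(I-\diag(v)W)\ge0$ whenever each $v_i$ is the infimum or the supremum of the slopes of $f_i$ (Proposition \ref{prop:network}). The condition also suffices for every shock with a joint density. If it fails, an open set of shocks admits multiple equilibria. The condition can hold when the spectral radius is arbitrarily large.

The second says how much noise is needed. Suppose that the shocks are independent and that $R$ is the set of agents whose shocks have no atoms. Almost sure uniqueness holds for all bounded increasing functions with Lipschitz constants $\beta_i$ if and only if all principal minors of $I-\diag(\beta)W$ are non-negative and those that avoid $R$ are positive. Proposition \ref{prop:agents} proves this and its version for non-monotone functions. In the setting of \citet{yeh}, with independent shocks, it is enough that one agent in each strongly connected component of spectral radius one has an atomless shock.

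The third concerns factor shocks $\e=c+\sum_k\xi_kb_k$. Proposition \ref{prop:factor} characterizes the loadings $b_k$ that give almost sure uniqueness for all bounded functions with given slope bounds and all independent atomless factors $\xi_k$. Perhaps surprisingly, it is not enough that the loadings span $\R^n$, even under Yeh's assumptions on $f$ and $W$.

The proofs start from the fact that the determinant above is affine in each slope. If it is non-negative on the box of slopes, its zero set is a union of faces of the box. We use these faces to cover the shocks that admit multiple equilibria by countably many sets whose chords have explicitly restricted directions.

\subsubsection*{Related Literature}
Apart from \citet{yeh}, the closest work is \citet{mcf}. For saturated linear functions and a non-negative matrix with spectral radius at most one, they characterize uniqueness shock by shock, and show that it fails only on graphs of continuous functions. Our Proposition \ref{prop:set} gives a shock-by-shock criterion for nonlinear functions and signed matrices that satisfy the determinant condition.

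Another line of work asks for uniqueness at \emph{every} shock. For network games, see the lowest-eigenvalue condition of \citet{bkd}, the $P$-matrix characterization of \citet{nl}, and the variational approach of \citet{po}. The case $R=\emptyset$ of Proposition \ref{prop:agents} is a result of this known kind. Non-negative principal minors appear in the circuit equations of \citet{sw}, where strict monotonicity gives uniqueness for every input. Under operator assumptions that we do not make, \citet{zajicek} and \citet{hochart} prove generic single-valuedness for monotone operators and generic uniqueness for fixed points of non-expansive maps, respectively.

Several of our tools are borrowed. Testing determinants at vertices is familiar from interval matrices \citep{rohn}. Deducing multiplicity from a negative Jacobian is the index argument of \citet{dierker}. The connectedness statement in Proposition \ref{prop:set} is an instance of weak univalence \citep{gs}; see also \citet{facchinei}. For shocks with a joint density, Proposition \ref{prop:network} could be assembled from these ideas and the area formula. That route says nothing about laws that are singular with respect to Lebesgue measure. Our main contribution is to handle such laws, and to obtain the exact conditions in Propositions \ref{prop:agents} and \ref{prop:factor}.

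\subsubsection*{Outline}
Section \ref{sec:model} sets up the model. Section \ref{sec:unique} states the results. Section \ref{sec:tight} examines their limits and the role of boundedness. The Appendix contains the proofs.

\section{General Model}\label{sec:model}

\subsection*{Notation and Preliminary}
Let $N=\{1,\dots,n\}$. Vectors are rows unless stated otherwise, $e_j$ is the $j$-th unit vector, and $\mathbf 1$ is the vector of ones. For a square matrix $A$, we write $r(A)$ for its spectral radius, $|A|$ for its entrywise absolute value, $A_{ST}$ for the submatrix with rows $S$ and columns $T$, and $\row A=\{pA:p\in\R^n\}$. The graph of $A$ has an edge from $i$ to $j$ if $A_{ij}\ne0$. ``Increasing'' is meant in the weak sense. For $\rho>0$, let $[t]_\rho=\min\{\max\{t,-\rho\},\rho\}$.

A \emph{slope box} is a set $K=\prod_i[\alpha_i,\beta_i]$ with $\alpha_i\le0\le\beta_i$. The \emph{cells} of $[\alpha_i,\beta_i]$ are $\{\alpha_i\}$, $\{\beta_i\}$ and, if it is non-empty, $(\alpha_i,\beta_i)$. A \emph{face} of $K$ is a product of cells. Faces are thus relatively open, and they partition $K$. A \emph{vertex} is a point $v$ with $v_i\in\{\alpha_i,\beta_i\}$ for all $i$.

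\subsection{Model}
The states of the agents satisfy
\begin{equation}\label{eq:model}
x_j=f_j\Big(\sum_i x_iw_{ij}+\e_j\Big)\quad(j\in N),
\qquad\text{or}\qquad x=f(xW+\e).
\end{equation}
The \emph{sensitivity matrix} $W=(w_{ij})$ is any real $n\times n$ matrix, and the \emph{interaction functions} $f_j\colon\R\to\R$ are bounded and Lipschitz.

Given a slope box $K$, let $\cF(K)$ be the set of all $f=(f_i)$ such that each $f_i$ is bounded and
\[
\alpha_i\le\frac{f_i(t)-f_i(s)}{t-s}\le\beta_i\qquad(s\ne t).
\]
Given $f$, let $K(f)$ be the box whose endpoints are the infimum and the supremum of these quotients. It contains $0$ because $f$ is bounded. For example, $f_i(t)=\min\{\max\{t,0\},\bar p_i\}$ with $\bar p_i>0$ gives $K(f)=[0,1]^n$. Then \eqref{eq:model} describes clearing payments in the model of \citet{en} with possibly negative cash flows. With a signed $W$, it describes a linear-quadratic game with capped actions.

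For a vector of slopes $d\in\R^n$, define
\[
J(d)=I-\diag(d)W,\qquad \Delta(d)=\det J(d).
\]
Note that $\Delta(0)=1$.

\subsection{Equilibrium}
An \emph{equilibrium} at $\e$ is a solution $x$ of \eqref{eq:model}. One exists for every $\e$, by Brouwer's theorem. Define
\[
\Phi(z)=z-f(z)W .
\]
The map $x\mapsto xW+\e$ is a bijection from the equilibria at $\e$ to $\Phi^{-1}(\e)$, with inverse $f$. Let $M$ be the set of shocks with more than one equilibrium. It is a Borel set, being a continuous image of the $\sigma$-compact set $\{(z,z'):z\ne z',\ \Phi(z)=\Phi(z')\}$.

\begin{definition}
The equilibrium is \emph{almost surely unique} if $\mathbb P(\e\in M)=0$.
\end{definition}

The following property replaces absolute continuity.

\begin{definition}
The shock is \emph{diffuse along} a vector $b\ne0$ if $\mathbb P(\e\in C)=0$ for every compact set $C$ that meets each line parallel to $b$ in at most one point.
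\end{definition}

Suppose that $\e=\eta+\xi b$, where the conditional law of the scalar $\xi$ given the vector $\eta$ is almost surely atomless. Conditioning on $\eta$ shows that $\e$ is diffuse along $b$. In particular, independent shocks are diffuse along $e_j$ if $\e_j$ is atomless. A shock with a joint density is diffuse along every $b\ne0$, by Fubini's theorem.

\section{Existence and Uniqueness}\label{sec:unique}

Since an equilibrium always exists, only uniqueness is at issue. We start with the condition on the network and a general sufficient condition on the shock. We then turn to the three characterizations.

\begin{assumption}[Orientation]\label{as:or}
$\Delta(v)\ge0$ at every vertex $v$ of $K$.
\end{assumption}

For increasing functions we take $K=\prod_i[0,\beta_i]$. The values of $\Delta$ at the vertices are then the principal minors of $I-\diag(\beta)W$, where the empty minor equals one. So Assumption \ref{as:or} says that this matrix is a $P_0$-matrix.

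\begin{lemma}\label{lem:face}
Under Assumption \ref{as:or}, $\Delta\ge0$ on $K$. For each face $F$, either $\Delta>0$ on $F$, or $\Delta=0$ on the closure $\overline F$.
\end{lemma}

In the second case we call the face \emph{singular}.

\begin{definition}
A vector $b$ is \emph{transversal} to a singular face $F$ if $b\notin\row J(d)$ for every $d\in F$.
\end{definition}

\begin{lemma}\label{lem:suff}
Let Assumption \ref{as:or} hold and let $f\in\cF(K)$. If every singular face has a transversal vector along which the shock is diffuse, then the equilibrium is almost surely unique.
\end{lemma}

The first characterization applies to each individual network.

\begin{proposition}\label{prop:network}
Let $W$ be a real matrix, and let each $f_i$ be bounded and Lipschitz. The following statements are equivalent.
\begin{enumerate}
\item Assumption \ref{as:or} holds for $K=K(f)$.
\item The equilibrium is almost surely unique for every shock that is diffuse along each of $e_1,\dots,e_n$.
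\item The equilibrium is almost surely unique whenever $\e_1,\dots,\e_n$ are independent and atomless.
\item The equilibrium is almost surely unique for at least one shock whose support is $\R^n$.
\item The set $M$ has empty interior.
\end{enumerate}
\end{proposition}

Hence, these properties depend on the interaction functions only through their extreme slopes. Next we allow some agents to have deterministic or discrete shocks.

\begin{proposition}\label{prop:agents}
Fix $W$, a slope box $K$, and independent shocks $\e_1,\dots,\e_n$. Let $R$ be the set of agents whose shocks are atomless. The equilibrium is almost surely unique for every $f\in\cF(K)$ if and only if Assumption \ref{as:or} holds and
\begin{equation}\label{eq:R}
\Delta(d)>0\quad\text{for all $d\in K$ such that $d_j=0$ for all $j\in R$.}
\end{equation}
Without independence, these two conditions remain sufficient for any set $R\subset N$ such that the shock is diffuse along $e_j$ for all $j\in R$.
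\end{proposition}

For $K=\prod_i[0,\beta_i]$, condition \eqref{eq:R} says that the principal minors of $I-\diag(\beta)W$ indexed by subsets of $N\setminus R$ are positive. In other words, every group of agents with a vanishing minor must contain an agent whose shock is atomless.

The third characterization covers shocks that are correlated through common factors.

\begin{proposition}\label{prop:factor}
Fix $W$, a slope box $K$, and vectors $b_1,\dots,b_m\in\R^n$, where $m\ge1$. The following statements are equivalent.
\begin{enumerate}
\item For every $f\in\cF(K)$, every $c\in\R^n$, and all independent atomless random variables $\xi_1,\dots,\xi_m$, the equilibrium under the shock $\e=c+\sum_k\xi_kb_k$ is almost surely unique.
\item Assumption \ref{as:or} holds, and for every singular face at least one of $b_1,\dots,b_m$ is transversal to it.
\end{enumerate}
If Assumption \ref{as:or} holds but {\upshape(ii)} fails, then $f$, $c$ and the factors can be chosen so that there are multiple equilibria with probability one.
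\end{proposition}

With one factor, the condition on the loading is that $b_1\notin\row J(d)$ whenever $d\in K$ and $\Delta(d)=0$. In general, (ii) is a finite test. A vector $b$ fails to be transversal to $F=\prod_iF_i$ if and only if $b=p-yW$ for some $p,y$ with $y_i\in p_iF_i$ for all $i$. Once the signs of the $p_i$ are fixed, this is a system of linear equations and inequalities.

We can also identify the set $M$ itself. For $f\in\cF(K)$ and $z\in\R^n$, let $F(z)$ be the following face. Its $i$-th cell is $\{\gamma\}$ if $f_i$ is affine with slope $\gamma\in\{\alpha_i,\beta_i\}$ on a neighborhood of $z_i$, and is $(\alpha_i,\beta_i)$ otherwise.

\begin{proposition}\label{prop:set}
Let Assumption \ref{as:or} hold and let $f\in\cF(K)$. For every $\e$, the set of equilibria is compact and connected. It has more than one point if and only if $F(xW+\e)$ is singular for some equilibrium $x$.
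\end{proposition}

The next corollary returns to spectral conditions.

\begin{corollary}\label{cor:spectral}
Let each $f_i$ be bounded with Lipschitz constant $\beta_i$, and let $A=\diag(\beta)|W|$. Call a strongly connected component $C$ of the graph of $A$ \emph{critical} if $r(A_{CC})=1$.
\begin{enumerate}
\item Suppose that $r(A)\le1$, and that each critical component contains an agent $j$ such that the shock is diffuse along $e_j$. Then the equilibrium is almost surely unique.
\item Suppose that $r(A)\le1$, $W\ge0$, and each $f_i$ is increasing. If the shock is diffuse along one vector $b\ge0$ that has a positive entry in each critical component, then the equilibrium is almost surely unique.
\item Suppose that $W\ge0$, each $f_i$ is increasing, and $\beta_i$ is its least Lipschitz constant. Then the statements of Proposition \ref{prop:network} hold if and only if $r(A)\le1$.
\end{enumerate}
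\end{corollary}

Part (i) contains Proposition 3.8 of \citet{yeh}, and it needs neither monotonicity, nor a sign condition on $W$, nor a density. Part (ii) shows that, in his setting, a single atomless aggregate shock with positive loadings is enough. Part (iii) shows that the spectral threshold is exact for each network with increasing functions and a non-negative matrix. Once negative weights are allowed, the spectral radius is no longer the right measure, as the following example shows.

\begin{example}
Consider a public good shared by $n\ge2$ agents, so that $x_j=f_j(\e_j-\sum_{i\ne j}x_i)$, and let $K=[0,1]^n$. Here $W=I-\mathbf 1^\top\mathbf 1$ and $r(W)=n-1$. The principal minors of $I-W$ equal one for order one and vanish for higher orders, so Assumption \ref{as:or} holds. By Proposition \ref{prop:agents}, independent shocks give almost sure uniqueness for all $f\in\cF(K)$ if and only if at most one agent has a shock with an atom.

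Now let $\e=c+\xi b$. Interpolating from the vertices shows that $\Delta(d)=0$ exactly when $d_i=d_j=1$ for some $i\ne j$. In that case $J(d)(e_i-e_j)^\top=0$, so $\row J(d)\subset\{y:y_i=y_j\}$, with equality for $d=e_i+e_j$. Therefore, almost sure uniqueness holds for all $f\in\cF(K)$, all $c$ and all atomless $\xi$ if and only if the entries of $b$ are pairwise distinct. \qed
\end{example}

\section{Tightness and Boundedness}\label{sec:tight}

\subsection{Tightness of Condition}
The networks in the next two examples satisfy the assumptions of \citet{yeh} on $f$ and $W$. The first shows that atomless marginals alone are not enough.

\begin{example}\label{ex:marginal}
Let $n=2$, $w_{12}=w_{21}=1$, $w_{11}=w_{22}=0$ and $f_i(t)=[t]_2$, as in Example 3.1 of \citet{yeh}. Take $\e=(\xi,-\xi)$ with $\xi$ uniform on $[-1,1]$. Both marginals have densities, but $(s+\xi,s)$ is an equilibrium for every $s\in[-1,1]$. The loading $(1,-1)$ lies in $\row(I-W)$. \qed
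\end{example}

The second shows that the coordinate directions in Proposition \ref{prop:network} cannot be replaced by an arbitrary basis.

\begin{example}\label{ex:cantor}
Let $K=[0,1]^2$, $x_1=f_1(x_1+x_2+\e_1)$ and $x_2=f_2(\e_2)$. Then
\[
J(d)=\begin{pmatrix}1-d_1&0\\-d_2&1\end{pmatrix},\qquad\Delta(d)=1-d_1 .
\]
On the singular face $\{1\}\times(0,1)$, the row space is spanned by $(-d_2,1)$. So neither $b_1=(-1,3)$ nor $b_2=(-2,3)$ is transversal to this face. By Proposition \ref{prop:factor}, some $f\in\cF(K)$ and some independent atomless factors give multiple equilibria with probability one, although $b_1$ and $b_2$ span $\R^2$. If instead the independent factors have densities, then $\e$ has a joint density and the equilibrium is almost surely unique. \qed
\end{example}

Example \ref{ex:cantor} also shows that condition (ii) of Proposition \ref{prop:factor}, though sufficient, is not necessary when the factors are required to have densities. We do not determine the exact condition for that smaller family. Moreover, Propositions \ref{prop:agents} and \ref{prop:factor} are exact for the class $\cF(K)$, and a particular member of the class can do better. For instance, suppose that Assumption \ref{as:or} holds for $K=[0,1]^n$ and that $f_i=\tanh$. Then $F(z)$ is always the interior of $K$, which is not singular, so Proposition \ref{prop:set} gives uniqueness at every shock.

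\subsection{Boundedness Condition}
The proof of Lemma \ref{lem:suff} uses the slope bounds but not the boundedness of $f$. Hence, for unbounded functions whose difference quotients lie in $K$, the sufficient conditions above still give \emph{at most one} equilibrium almost surely. Existence can then fail, as \citet[Section 4.3]{yeh} shows for linear systems.

\section{Conclusion}

For networks with bounded Lipschitz interactions, the signs of finitely many determinants decide whether independent atomless shocks always give an almost surely unique equilibrium. For a class of functions with given slope bounds, the faces on which the determinant vanishes tell us which agents, or which factors, must supply the randomness. We leave open the exact condition for factors that are required to have densities.

\appendix
\section{Proofs in Section \ref{sec:unique}}

We use the basic properties of the Brouwer degree \citep[Chapter 1]{deimling}, Perron--Frobenius theory \citep[Chapter 2]{bp}, and two facts from measure theory.
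\begin{enumerate}[label={(F\arabic*)}]
\item If the Jacobian determinant of a Lipschitz map $\R^n\to\R^n$ vanishes almost everywhere on an open set, then the image of that set is Lebesgue null. This follows from the area formula \citep[Section 3.3]{eg}.
\item A continuous image in $\R^n$ of a Borel subset of $\R^n$ is measurable for the completion of every Borel probability measure \citep[Theorem 21.10]{kechris}. Hence, it is null if all its compact subsets are null.
\end{enumerate}

If $f_i(z_i)-f_i(z_i')=d_i(z_i-z_i')$ for all $i$, then
\begin{equation}\label{eq:chord}
\Phi(z)-\Phi(z')=(z-z')J(d).
\end{equation}
Here $d_i$ is the difference quotient if $z_i\ne z_i'$, and is arbitrary if $z_i=z_i'$.

For $f\in\cF(K)$, the functions $\beta_it-f_i(t)$ and $f_i(t)-\alpha_it$ are continuous and increasing in $t$. An \emph{extremal interval} of $f_i$ is a level set of one of them that contains more than one point. It is a closed interval on which $f_i$ is affine with slope $\beta_i$ or $\alpha_i$, respectively. There are countably many extremal intervals. The difference quotient between two distinct points equals $\gamma\in\{\alpha_i,\beta_i\}$ if and only if both points lie in one extremal interval of slope $\gamma$.

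\begin{proof}[Proof of Lemma \ref{lem:face}]
The variable $d_i$ enters only row $i$ of $J(d)$, so $\Delta$ is affine in each coordinate. Therefore, for a face $F$ and $d\in\overline F$, the value $\Delta(d)$ is a convex combination of the values of $\Delta$ at the vertices of $\overline F$. All the weights are positive if $d\in F$. Thus $\Delta\ge0$ on $K$. If $\Delta$ vanishes at one point of $F$, then it vanishes at all vertices of $\overline F$, and hence on $\overline F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:suff}]
For each $i$, cover $\R$ by countably many \emph{pieces}: the extremal intervals of $f_i$ and, if it is non-empty, the complement of their union. Assign the cell $\{\gamma\}$ to an extremal interval of slope $\gamma$, and the cell $(\alpha_i,\beta_i)$ to the complement. The difference quotient between two distinct points of a piece lies in the cell of that piece.

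A \emph{block} is a product $Z=\prod_iZ_i$ of pieces, and $F_Z$ denotes the product of their cells. There are countably many blocks, and they are Borel sets. By \eqref{eq:chord},
\begin{equation}\label{eq:block}
\Phi(z)-\Phi(z')\in\bigcup_{d\in F_Z}\row J(d)\qquad\text{for all }z,z'\in Z .
\end{equation}

We claim that
\begin{equation}\label{eq:cover}
M\subset\bigcup\{\Phi(Z):\text{$Z$ is a block and $F_Z$ is singular}\}.
\end{equation}
Let $\Phi(z)=\Phi(z')$ with $z\ne z'$. For each $i$, choose a piece $Z_i\ni z_i$ and a slope $d_i$ as follows.
\begin{itemize}
\item If $z_i=z_i'$, take any piece containing $z_i$, and any $d_i$ in its cell.
\item If $z_i\ne z_i'$, let $d_i$ be the difference quotient. When $d_i\in\{\alpha_i,\beta_i\}$, take the extremal interval of slope $d_i$ containing both points. Otherwise take any piece containing $z_i$.
\end{itemize}
By \eqref{eq:chord}, $(z-z')J(d)=0$, so the face $F$ containing $d$ is singular. Whenever $d_i\in\{\alpha_i,\beta_i\}$, the cell of $Z_i$ is $\{d_i\}$. Hence $F_Z\subset\overline F$, and $F_Z$ is singular by Lemma \ref{lem:face}. Since $z\in Z$, this proves \eqref{eq:cover}.

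Now let $F_Z$ be singular, and let $b$ be a transversal vector along which the shock is diffuse. By \eqref{eq:block}, no two points of $\Phi(Z)$ differ by a non-zero multiple of $b$. So every compact subset of $\Phi(Z)$ has probability zero, and so does $\Phi(Z)$, by (F2). The result follows from \eqref{eq:cover}.
\end{proof}

The next lemma provides the transversal vectors for independent shocks. The point is that one agent works for a whole face.

\begin{lemma}\label{lem:coord}
Let Assumption \ref{as:or} hold, and let $R\subset N$ satisfy \eqref{eq:R}. For every singular face $F$, there is $j\in R$ such that $e_j$ is transversal to $F$.
\end{lemma}

\begin{proof}
For $S\subset R$, let $d^S$ be $d$ with the coordinates in $S$ replaced by zero. The set $\{d^S:d\in F\}$ lies in a single face of $K$. By Lemma \ref{lem:face}, $\Delta(d^S)$ is either zero for all $d\in F$ or positive for all $d\in F$. It is zero for $S=\emptyset$ and positive for $S=R$. Let $T\subset R$ be minimal under inclusion among the sets for which it is positive. Then $T\ne\emptyset$.

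Fix $d\in F$, and put $B=J(d^T)$ and $A=J(d)B^{-1}$. For $i\notin T$, the matrices $J(d)$ and $B$ have the same row $i$, so row $i$ of $A$ is $e_i$. Let $\emptyset\ne S\subset T$. The matrix $J(d^{T\setminus S})$ has the rows of $J(d)$ in $S$ and the rows of $B$ elsewhere. Thus $J(d^{T\setminus S})B^{-1}$ has the rows of $A$ in $S$ and the rows of $I$ elsewhere. By the minimality of $T$,
\[
\det A_{SS}=\Delta(d^{T\setminus S})/\Delta(d^T)=0 .
\]

It follows that the graph of $A_{TT}$ has no directed cycle, where a loop counts as a cycle. Otherwise, let $S$ be the vertex set of a shortest cycle. Any further edge within $S$ would create a shorter cycle. So $\det A_{SS}$ is, up to sign, the product of the entries along the cycle, and this product is not zero.

Consequently, some $j\in T$ has no incoming edge, so column $j$ of $A_{TT}$ is zero. The rows of $A$ outside $T$ also vanish in column $j$. Hence $Ae_j^\top=0$.

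So far $j$ may depend on $d$. For $j\in T$, define the polynomial
\[
P_j(d)=\big\|J(d)\adj\big(J(d^T)\big)e_j^\top\big\|_2^2,
\]
where $\adj$ denotes the adjugate. We have shown that $\prod_{j\in T}P_j$ vanishes on $F$. Since $F$ is open in its affine hull, some factor $P_j$ vanishes on all of $F$.

Fix this $j$. For any $d\in F$, the column vector $q=J(d^T)^{-1}e_j^\top$ satisfies $J(d)q=0$. Row $j$ of $J(d^T)$ is $e_j$, so $e_jq=e_jJ(d^T)q=1$. Therefore $e_j\notin\row J(d)$.
\end{proof}

The following two lemmas produce multiple equilibria. We write $f'(z)=(f_i'(z_i))_i$.

\begin{lemma}\label{lem:degree}
Let each $f_i$ be bounded, Lipschitz, and differentiable at $z_i$. If $\Delta(f'(z))<0$, then $\Phi(z)$ is an interior point of $M$.
\end{lemma}

\begin{proof}
We have $\Phi(z+h)=\Phi(z)+hJ(f'(z))+o(\|h\|)$. Let $U$ be a sufficiently small open ball centered at $z$. The straight-line homotopy to the linearization shows that $\Phi(z)\notin\Phi(\partial U)$ and $\deg(\Phi,U,\Phi(z))=-1$. Hence $\deg(\Phi,U,\e)=-1$ for all $\e$ in a neighborhood of $\Phi(z)$.

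Fix such an $\e$. Since $\Phi$ differs from the identity by a bounded map, $\deg(\Phi,V,\e)=1$ for a large ball $V\supset\overline U$. By additivity, $\deg(\Phi,V\setminus\overline U,\e)=2$. So $\e$ has one preimage in $U$ and another outside $U$.
\end{proof}

In particular, Assumption \ref{as:or} is necessary for almost sure uniqueness throughout $\cF(K)$, whatever the law of the shock. Indeed, suppose that $\Delta(v)<0$ at a vertex $v$. Take a point $a$ in the support of the shock, and set
\begin{equation}\label{eq:bad}
f_i(t)=v_i\,[t-a_i]_1 .
\end{equation}
Then $f\in\cF(K)$, $\Phi(a)=a$ and $f'(a)=v$. So $M$ contains a neighborhood of $a$, and $\mathbb P(\e\in M)>0$.

\begin{lemma}\label{lem:flat}
Let Assumption \ref{as:or} hold and let $f\in\cF(K)$. If $F(z)$ is singular, then $\Phi(z)\in M$.
\end{lemma}

\begin{proof}
There is an open neighborhood $U$ of $z$ such that $f'(y)\in\overline{F(z)}$ for almost every $y\in U$. Thus the Jacobian determinant of $\Phi$ vanishes almost everywhere on $U$, and $\Phi(U)$ is Lebesgue null by (F1). Choose $\e^k\notin\Phi(U)$ with $\e^k\to\Phi(z)$. Since $\Phi$ is onto, $\e^k=\Phi(z^k)$ for some $z^k\notin U$. The sequence $(z^k)$ is bounded because $f$ is bounded. Any limit point lies outside $U$ and is a second preimage of $\Phi(z)$.
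\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:network}]
The set $R=N$ satisfies \eqref{eq:R}, because $\Delta(0)=1$. So (i) implies (ii), by Lemmas \ref{lem:coord} and \ref{lem:suff}. Independent atomless shocks are diffuse along every $e_j$, so (ii) implies (iii). Standard normal shocks show that (iii) implies (iv), and (iv) clearly implies (v).

Finally, suppose that $\Delta(v)<0$ at a vertex $v$ of $K(f)$. As $f_i$ is Lipschitz, the infimum and the supremum of its difference quotients are the essential infimum and supremum of $f_i'$. Hence there are points $z_i$ at which $f_i$ is differentiable and $f_i'(z_i)$ is as close to $v_i$ as we wish. For such a choice $\Delta(f'(z))<0$, and Lemma \ref{lem:degree} shows that (v) fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:agents}]
Both sufficiency statements follow from Lemmas \ref{lem:coord} and \ref{lem:suff}. Assumption \ref{as:or} is necessary by \eqref{eq:bad}.

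Suppose that Assumption \ref{as:or} holds but \eqref{eq:R} fails. Then there are $d\in K$ and $p\ne0$ such that $d_j=0$ for $j\in R$ and $pJ(d)=0$. For $i\notin R$, let $a_i$ be an atom of $\e_i$, and set $f_i(t)=d_i[t-a_i]_1$. For $i\in R$, set $f_i=0$. Then $f\in\cF(K)$.

By independence, the event that $\e_i=a_i$ for all $i\notin R$ has positive probability. The vector $x=s\,p\diag(d)$ satisfies $xW=sp$. On this event it is therefore an equilibrium whenever $|s|\,\|p\|_\infty\le1$. Different values of $s$ give different equilibria.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:factor}]
The shock in (i) is diffuse along every non-zero $b_k$, and a transversal vector is non-zero. So (ii) implies (i), by Lemma \ref{lem:suff}. If Assumption \ref{as:or} fails, then (i) fails by \eqref{eq:bad}.

It remains to consider the case in which Assumption \ref{as:or} holds and no $b_k$ is transversal to some singular face $F$. Then
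\[
b_k=p^kJ(d^k)\qquad\text{with }p^k\in\R^n,\ d^k\in F\qquad(k=1,\dots,m).
\]
We construct factors supported on Cantor sets, together with suitable interaction functions.

\emph{The factors.} For $t=1,2,\dots$, let $k(t)\in\{1,\dots,m\}$ be congruent to $t$ modulo $m$. Let $\theta\in(0,1/2)$ be a small number, to be fixed below. For $\omega\in\{0,1\}^{\mathbb N}$, define
\begin{gather*}
\xi_k(\omega)=\sum_{t:\,k(t)=k}\omega_t\theta^t,\qquad
z(\omega)=\sum_t\omega_t\theta^tp^{k(t)},\\
x(\omega)=\sum_t\omega_t\theta^tp^{k(t)}\diag(d^{k(t)}).
\end{gather*}
Then
\begin{equation}\label{eq:cantor}
z(\omega)-x(\omega)W=\sum_k\xi_k(\omega)b_k .
\end{equation}
Let the digits $\omega_t$ be independent fair coin tosses. The variables $\xi_k$ use disjoint sets of digits, so they are independent. Since $\theta<1/2$, each $\xi_k$ determines the infinitely many digits that it uses, so it is atomless.

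\emph{The interaction functions.} We find $f\in\cF(K)$ such that $f(z(\omega))=x(\omega)$ for all $\omega$.

First suppose that the $i$-th cell of $F$ is a point $\{\gamma\}$. Then $x_i(\omega)=\gamma z_i(\omega)$. Set $f_i(s)=\gamma[s]_\rho$, where $\rho>\max_\omega|z_i(\omega)|$.

Next suppose that the $i$-th cell of $F$ is $(\alpha_i,\beta_i)$. Given $\omega$ and $\omega'$, let $t$ be the first index with $\omega_t\ne\omega_t'$ and $p_i^{k(t)}\ne0$. If there is no such index, then $z_i(\omega)=z_i(\omega')$ and $x_i(\omega)=x_i(\omega')$. Otherwise, with $k=k(t)$ and the same sign in both equations,
\[
z_i(\omega)-z_i(\omega')=\pm\theta^t(p_i^k+u),\qquad
x_i(\omega)-x_i(\omega')=\pm\theta^t(p_i^kd_i^k+u').
\]
Here $|u|,|u'|\le2L\theta$, where $L=\max_{h,l}|p_h^l|(1+|d_h^l|)$. There are finitely many pairs $(i,k)$ to consider, and each has $p_i^k\ne0$ and $\alpha_i<d_i^k<\beta_i$. We can therefore fix $\theta$ so small that, in all cases,
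\[
p_i^k+u\ne0\qquad\text{and}\qquad
\alpha_i<\frac{p_i^kd_i^k+u'}{p_i^k+u}<\beta_i .
\]
Thus $f_i(z_i(\omega))=x_i(\omega)$ defines a function on the compact set of values of $z_i$, with difference quotients in $[\alpha_i,\beta_i]$. Extend it linearly across the gaps of this set, and by constants beyond its extreme points. The functions $\beta_is-f_i(s)$ and $f_i(s)-\alpha_is$ remain increasing, because $\alpha_i\le0\le\beta_i$. Hence $f\in\cF(K)$.

\emph{Multiplicity.} Take $c=0$. By \eqref{eq:cantor}, the shock equals $\Phi(z(\omega))$. Whenever the $i$-th cell of $F$ is $\{\gamma\}$, the function $f_i$ is affine with slope $\gamma$ near $z_i(\omega)$. So $F(z(\omega))\subset\overline F$, and $F(z(\omega))$ is singular. By Lemma \ref{lem:flat}, the shock lies in $M$ for every $\omega$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:set}]
Fix $\e$ and let $X=\Phi^{-1}(\e)$. This set is non-empty and compact, and the set of equilibria is $f(X)$.

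\emph{Connectedness.} For $0<t<1$, let $\Phi_t(z)=z-tf(z)W$. If $d\in K$, then every cell of the face containing $td$ is either $\{0\}$ or $(\alpha_i,\beta_i)$. The closure of this face contains $0$, so $\Delta(td)>0$ by Lemma \ref{lem:face}. By \eqref{eq:chord}, applied to $tf$, the map $\Phi_t$ is injective. It is also continuous, onto and proper, so it is a homeomorphism of $\R^n$.

If $X$ were disconnected, there would be a bounded open set $U$ that contains some but not all points of $X$, with $\partial U\cap X=\emptyset$. Let $\delta=\min_{z\in\partial U}\|\Phi(z)-\e\|>0$, and choose $t$ with $\sup_z\|\Phi_t(z)-\Phi(z)\|<\delta/2$. The preimage under $\Phi_t$ of the open ball with center $\e$ and radius $\delta/2$ is connected, contains $X$, and misses $\partial U$. This is a contradiction. Hence $X$ and $f(X)$ are connected.

\emph{The criterion.} The ``if'' part is Lemma \ref{lem:flat}. Conversely, suppose that $X$ has more than one point. Being connected, it has no isolated points. Let $E_i$ be the countable set of endpoints of the extremal intervals of $f_i$. For each $i$ and $a\in E_i$, the boundary in $X$ of the closed set $\{y\in X:y_i=a\}$ is nowhere dense in $X$. By Baire's theorem, some $z\in X$ lies on none of these boundaries. We can then choose $z'\in X\setminus\{z\}$ so close to $z$ that $z_i'=z_i$ whenever $z_i\in E_i$.

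Let $d_i$ be the difference quotient if $z_i\ne z_i'$, and any point of the $i$-th cell of $F(z)$ otherwise. By \eqref{eq:chord}, the face $F$ containing $d$ is singular. If $z_i\ne z_i'$ and $d_i\in\{\alpha_i,\beta_i\}$, then $z_i$ lies in an extremal interval of slope $d_i$ and is not an endpoint of it. So the $i$-th cell of $F(z)$ is $\{d_i\}$. It follows that $F(z)\subset\overline F$, and $F(z)$ is singular.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spectral}]
Suppose first that $r(A)\le1$. If $|d_i|\le\beta_i$ for all $i$, then $|\diag(d)W|\le A$, so $r(\diag(d)W)\le1$. Hence $\Delta(td)\ne0$ for $0\le t<1$, and $\Delta(d)\ge0$ by continuity. Thus Assumption \ref{as:or} holds for both $\prod_i[-\beta_i,\beta_i]$ and $\prod_i[0,\beta_i]$.

(i) Take $K=\prod_i[-\beta_i,\beta_i]$, and let $R$ be the set of agents $j$ such that the shock is diffuse along $e_j$. Let $A'$ be $A$ with the rows in $R$ replaced by zero. Each critical block $A_{CC}$ is irreducible and loses a non-zero row, so its spectral radius strictly decreases. The other diagonal blocks already have spectral radius less than one. So $r(A')<1$. If $d\in K$ vanishes on $R$, then $|\diag(d)W|\le A'$, and hence $\Delta(d)>0$. Now apply Proposition \ref{prop:agents}.

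(ii) Take $K=\prod_i[0,\beta_i]$, and let $d\in K$ satisfy $\Delta(d)=0$. The matrix $B=\diag(d)W$ satisfies $0\le B\le A$ and $r(B)=1$. Among the strongly connected components $C$ of the graph of $B$ with $r(B_{CC})=1$, choose one that is not accessible from any other. It is contained in a component $C'$ of the graph of $A$, and
\[
1=r(B_{CC})\le r(A_{CC})\le r(A_{C'C'})\le1 .
\]
The middle inequality is strict if $C\ne C'$. So $C=C'$ is critical.

Let $U$ be the set of agents outside $C$ from which $C$ is accessible in the graph of $B$. By the choice of $C$, we have $r(B_{UU})<1$. Define a column vector $q\ge0$ as follows: $q_C$ is a positive right Perron vector of $B_{CC}$, $q_U=(I-B_{UU})^{-1}B_{UC}q_C$, and $q$ is zero elsewhere. No edge leads from $C$ to $U$, and none enters $C\cup U$ from outside. Hence $Bq=q$, that is, $J(d)q=0$. Since $bq>0$, we get $b\notin\row J(d)$. So $b$ is transversal to every singular face, and Lemma \ref{lem:suff} applies.

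(iii) Here $K(f)=\prod_i[0,\beta_i]$. We have seen that $r(A)\le1$ implies Assumption \ref{as:or}. If $r(A)>1$, then $r(A)$ is an eigenvalue of $A=\diag(\beta)W$, so $\Delta(\beta/r(A))=0$. The closure of the face containing $\beta/r(A)$ contains $0$, where $\Delta=1$. By Lemma \ref{lem:face}, Assumption \ref{as:or} fails.
\end{proof}

\end{document}
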